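\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{open}[thm]{Open Problem}
\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\MSS}{MSS}

\title{Three's Usually Company: Stability in Random and Perturbed Three-Gender Marriage Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knuth asked in 1976 whether the theory of stable marriage extends to three genders. In the worst case it does not. When each player ranks all pairs of possible partners (3GSM), a stable marriage can fail to exist, and deciding existence is NP-complete. Ostrovsky and Rosenbaum therefore turned to stable \emph{sub}marriages, and asked how small the largest one can be.

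We show that these failures are exceptional. With $n$ players of each gender and uniformly random preferences, there are $(2+o(1))n^2\ln^2 n$ stable marriages with high probability. We then let an adversary choose utilities in $[0,1]$, and add independent exponential noise of any fixed positive size. With high probability, some stable submarriage covers all but $o(n)$ players. Suppose in addition that the total utility of a family depends only on the types of its members, where each type has $\Omega(n)$ players. Then a complete stable marriage exists with high probability, however the adversary divides each total among the members. The results extend to any fixed number $k\ge3$ of genders. The proofs are non-constructive.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}

With two genders, every instance of the stable marriage problem has a solution \cite{GS}. Knuth \cite{Knuth} asked what happens with three. In the three gender stable marriage problem (3GSM), $n$ women, $n$ men and $n$ dogs are to be split into families with one member of each gender, and each player ranks the $n^2$ families that he, she or it could join. Alkan \cite{Alkan} found an instance with no stable marriage, and Ng and Hirschberg \cite{NH} showed that deciding existence is NP-complete. Existence can be restored by strong lexicographic assumptions \cite{Danilov}, but it fails even for cyclic preferences, in which each gender cares only about the next \cite{LamPlaxton}.

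Ostrovsky and Rosenbaum \cite{OR} responded by relaxing the problem. One of their relaxations asks for a largest set of disjoint families that is stable among its own members. They asked how small such a maximum stable submarriage can be \cite[Open Problem 5.2]{OR}. This raises a prior question: how often is a relaxation needed, and how many players does it cost when the instance is not perfectly tuned?

For families of size two, random preferences have been studied in depth. Knuth \cite{Knuth} expressed the probability that a marriage is stable as an integral. Pittel \cite{P89} deduced that the expected number of stable marriages is asymptotic to $e^{-1}n\ln n$, and Lennon and Pittel \cite{LP} computed the second moment. For roommates, the expected number of solutions tends to $e^{1/2}$ \cite{P93}, but Chin and Michelen \cite{CM} proved that there is usually no solution at all. Thus randomness does not always cure non-existence. For three or more genders, the closest work we know concerns cyclic preferences. There, experiments find many weakly stable matchings \cite{EO}, and Pittel \cite{P19} proved that their expected number tends to infinity. We know of no earlier existence theorem for random 3GSM.

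\subsection{Overview of our results}

We state the results here for three genders. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\subsubsection{Uniformly random preferences}

Knuth's question has a positive answer for almost every instance, and we can count the solutions.

\begin{thm}[Special case of Theorem \ref{thm:count}]\label{thm:A}
If the players' rankings are independent and uniformly random, then the number of stable marriages, divided by $2n^2\ln^2n$, tends to $1$ in probability. In particular, a stable marriage exists with high probability.
\end{thm}

\subsubsection{Perturbed preferences}

We next consider a model in the spirit of smoothed analysis \cite{ST}. An adversary gives each player $v$ a utility $u_v(e)\in[0,1]$ for each family $e$ containing $v$. The player ranks families by $u_v(e)+\sigma\xi_v(e)$, where $\sigma>0$ and the $\xi_v(e)$ are independent exponential variables of mean $1$. We call these preferences \dft{$\sigma$-perturbed}.

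The utilities are \dft{$\alpha$-typed} if each gender can be partitioned into types of at least $\alpha n$ players so that the total $\sum_{v\in e}u_v(e)$ depends only on the types of the members of $e$.

\begin{thm}[Special case of Theorem \ref{thm:typed}]\label{thm:B}
Fix $\alpha,\sigma>0$. For all $\alpha$-typed utilities, the $\sigma$-perturbed preferences admit $\Omega(n^2\ln^2n)$ stable marriages with high probability.
\end{thm}

Only the totals are restricted. For example, the theorem covers every market of pure conflict, in which each family has one unit of utility and the adversary divides each of these $n^3$ units as it likes. It also covers arbitrary public scores $q_v\in[0,1]$, where a player's utility is the sum of the two partners' scores. Indeed, subtracting $2q_v$ from all utilities of $v$ makes every total zero, and rescaling to $[0,1]$ only changes $\sigma$.

With no restriction on the totals, we obtain a smoothed answer to the question of Ostrovsky and Rosenbaum.

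\begin{thm}[Special case of Theorem \ref{thm:mss}]\label{thm:C}
Fix $\sigma,\delta>0$. For all utilities in $[0,1]$, the $\sigma$-perturbed preferences admit a stable submarriage of at least $(1-\delta)n$ families with probability $1-e^{-\Omega(n)}$.
\end{thm}

Without noise, a constant fraction of the players may have to be left out (Remark \ref{rem:worst}).

Theorems \ref{thm:A} and \ref{thm:B} are proved by the second moment method, starting from analogues of the integrals of Knuth and Pittel \cite{Knuth,P89,P93,LP}. With two genders, stability essentially fixes the product of the genders' total ranks and leaves their ratio free \cite{P92}. With three genders a similar law leaves two free parameters, which we call the \emph{position} of a marriage. We rewrite both moments as integrals of probabilities for independent Poisson variables. The usual optimization over overlaps then reduces to one scalar equation, and the counts at distant positions turn out to be nearly uncorrelated. Averaging over positions gives concentration. Types are handled by a scaling of the weights, an idea used for two genders in \cite{ABZ}.

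For Theorem \ref{thm:C}, we approximate the adversary's instance by a typed one. After a random relabeling of the players, the relevant parts of the two instances are hard to tell apart, so an exponentially unlikely event in one remains unlikely in the other.

\section{Background and Definitions}

\subsection{$k$ gender stable marriage}

Fix $k\ge3$. The \dft{genders} are disjoint sets $V_1,\dots,V_k$ of $n$ players each. A \dft{family} consists of one player of each gender, and each player ranks the families containing that player. A \dft{submarriage} is a set of disjoint families, and a \dft{marriage} is a submarriage of size $n$. A family \dft{blocks} a submarriage if all its members are married and each prefers it to his or her present family. A submarriage is \dft{stable} if nothing blocks it. Note that every subset of a stable submarriage is stable. We write $Z$ for the number of stable marriages and, as in \cite{OR}, $\MSS$ for the largest size of a stable submarriage.

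\begin{rem}\label{rem:worst}
For $k=3$ and $n=2$ there is an instance with no stable marriage \cite[Appendix B]{OR}. For even $n$, take $n/2$ copies of it, and let all players rank the families within their own copy first. A stable submarriage must omit a player from each copy. Otherwise, complete its families within that copy to a marriage of the copy; a family blocking this marriage also blocks the submarriage. Hence $\MSS\le 5n/6$.
\end{rem}

\subsection{Costs and weights}

Perturbed preferences and typed utilities are defined for general $k$ as in the introduction. The \dft{cost} of $e$ to $v$ is $\exp(-u_v(e)/\sigma-\xi_v(e))$. Players prefer lower costs, and this cost is uniform on $[0,\exp(-u_v(e)/\sigma)]$. The cost vectors of different families are independent. On the cube $[0,\exp(-1/\sigma)]^k$, the cost vector of $e$ has constant density
\[
w_e=\exp\Big(\frac1\sigma\sum_{v\in e}u_v(e)\Big)\in[1,W],\qquad W=\exp(k/\sigma).
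\]
We call $w_e$ the \dft{weight} of $e$. Every array of weights in $[1,W]$ arises from some utilities. Uniformly random preferences are the case $u\equiv0$.

Throughout, $k,\sigma,\alpha$ and a side length $L$ introduced below are fixed. Implied constants may depend on them, but all estimates are uniform in everything else. We put $\omega=\sqrt n\ln n$.

\subsection{Types and scaling}

Suppose the utilities are $\alpha$-typed. Let $T_g$ be the set of types of gender $g$, let $T=\bigcup_gT_g$, and let $n_t$ be the number of players of type $t$. A \dft{profile} $c$ is a set of $k$ types, one from each gender, and $w_c$ is the common weight of the families with profile $c$. For $X\in\R_{\ge0}^T$, put
\[
X_c=\prod_{t\in c}X_t,\qquad \Lambda(X)=\sum_cw_cX_c,\qquad d_t(X)=X_t\,\partial_t\Lambda(X)=\sum_{c\ni t}w_cX_c,
\]
and $H_{tt'}(X)=\partial d_t/\partial\ln X_{t'}=\sum_{c\ni t,t'}w_cX_c$. A \dft{rescaling} multiplies the coordinates in each $T_g$ by a factor $\theta_g>0$, where $\prod_g\theta_g=1$. It preserves every $X_c$.

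Choose a type $t_g\in T_g$ for each $g\ge2$, and let $T'=T\setminus\{t_2,\dots,t_k\}$. The \dft{position} of $X$ is $s=(\ln X_{t_2},\dots,\ln X_{t_k})\in\R^{k-1}$. Let $H'$ be the $T'\times T'$ submatrix of $H$, and let $\one_c$ be the indicator vector of $c$.

\begin{lem}\label{lem:scale}
The restrictions of the vectors $\one_c$ to $T'$ generate $\Z^{T'}$. If $y\in\R_{>0}^T$ has the same sum on every gender, then for each $s$ there is exactly one positive $X$ with position $s$ and $d(X)=y$. If all $y_t=\Theta(n)$, then $X_t/X_{t'}=\Theta(1)$ within each gender, all $X_c=\Theta(n)$, and all eigenvalues of $H'(X)$ are $\Theta(n)$.
\end{lem}

\begin{proof}
The profiles $\{t,t_2,\dots,t_k\}$ give the unit vectors for $t\in T_1$. Changing one further type gives the other unit vectors as differences.

Let $N$ be the common sum and let $\lambda_c=N\prod_{t\in c}(y_t/N)$. Fix $s$, and consider
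\[
\Lambda(X)-\sum_ty_t\ln X_t=\sum_c(w_cX_c-\lambda_c\ln X_c)
\]
as a function of $(\ln X_t)_{t\in T'}$. Each summand is a strictly convex function of $\ln X_c$ that tends to infinity in both directions, and the $\ln X_c$ determine the variables. So there is a unique critical point. The critical point equations say that $d_t=y_t$ on $T'$. They imply the remaining equations, because $T_1\subseteq T'$ and $d$ has the same sum on every gender.

Finally, $\partial_t\Lambda$ varies by a factor of at most $W$ within a gender. If all $y_t=\Theta(n)$, then the $X_t$ within a gender are therefore comparable, and so are all the $X_c$. Now use $\Lambda=\Theta(n)$ and $H=\sum_cw_cX_c\one_c\one_c^{\top}$.
\end{proof}

Let $X^*(s)$ be the solution for $y=(n_t)$. These vectors are rescalings of one another, so $H^*=H(X^*(s))$ and
\[
\kappa=\frac{\prod_{t\in T}n_t}{\det H'(X^*(s))}=\Theta(n^{k-1})
\]
do not depend on $s$. With one type per gender, $\kappa=n^{k-1}$. The \dft{central} position is the one at which the $k$ sums $\sum_{t\in T_g}X_t^*(s)$ are equal. There, all $X^*_t=\Theta(n^{1/k})$, and each sum is at most $n^{1/k}$ because $\Lambda=n$ and $w\ge1$.

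Call $X$ \dft{balanced} if $|d_t(X)-n_t|\le\omega$ for all $t\in T'$. By the eigenvalue bound, a balanced $X$ with position $s$ has $X_t=(1+O(\omega/n))X^*_t(s)$ for all $t$.

\subsection{Sums of Poisson variables}

We use the following form of the local limit theorem. A proof is included in Appendix \ref{app:llt}.

\begin{lem}\label{lem:llt}
Fix finitely many vectors $v_i$ that generate $\Z^D$. Let $Y=\sum_iN_iv_i$, where the $N_i$ are independent Poisson variables with means $\nu_i=\Theta(n)$, and let $y\in\Z^D$.
\begin{enumerate}
\item $\P(Y=y)=O(n^{-D/2})$.
\item Let $\mathcal D\subseteq\R^D$ lie within distance $O(\omega)$ of $y$. Suppose the means depend on $z\in\mathcal D$ in such a way that $\E Y=z$ and $\nu_i(z)=(1+o(1))\nu_i^*$, with $\nu^*$ independent of $z$. Then $\int_{\mathcal D}\P_z(Y=y)\,dz\le1+o(1)$. Equality holds if $\mathcal D=\{z:\|z-y\|_\infty\le\omega\}$.
\end{enumerate}
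\end{lem}

\section{Existence of Stable Marriages}

Let $\gamma_k=(k-1)^{k-1}/(k-1)!$, so that $\gamma_3=2$. This section proves the following two theorems.

\begin{thm}\label{thm:typed}
Fix $k\ge3$ and $\alpha,\sigma,\e>0$. For all $\alpha$-typed utilities, the $\sigma$-perturbed preferences satisfy $Z\ge(1-\e)\gamma_k\kappa\ln^{k-1}n$ with high probability.
\end{thm}

\begin{thm}\label{thm:count}
For fixed $k\ge3$ and uniformly random preferences, $Z/(n\ln n)^{k-1}\to\gamma_k$ in $L^1$, and hence in probability.
\end{thm}

Given a marriage, let $x_v$ be the cost to $v$ of $v$'s own family. Let $X_t$ be the sum of $x_v$ over the players of type $t$, and put $x_e=\prod_{v\in e}x_v$. The position of the marriage is that of $X$. The marriage is \dft{regular} if $X$ is balanced and $x_v\le X_t\ln^2n/n$ for every $t$ and every $v$ of type $t$.

A cube $B\subset\R^{k-1}$ of side $L$ is \dft{admissible} if $X_t^*(s)\le n/\ln^3n$ for all $t$ and all $s\in B$. For such a cube, let $Z(B)$ count the regular stable marriages with position in $B$. Every regular marriage with position in $B$ satisfies
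\begin{equation}\label{eq:small}
\max_vx_v=o(1),\qquad \max_ew_ex_e=O(n^{1-k}\ln^{2k}n)=o(1/n).
\end{equation}
In particular, its costs lie in the range where the densities equal $w_e$.

\subsection{The First Moment}

\begin{lem}\label{lem:first}
For admissible $B$, we have $\E Z(B)=(1+o(1))\kappa L^{k-1}$.
\end{lem}

\begin{proof}
For a fixed marriage $M$, the vector $x$ has density $\prod_{e\in M}w_e$. Given $x$, the families $e\notin M$ block independently with probabilities $w_ex_e$. We have $\sum_ew_ex_e=\Lambda(X)=O(n)$, so by \eqref{eq:small} the probability that none blocks is $(1+o(1))e^{-\Lambda(X)}$.

Lebesgue measure on the costs of type $t$ induces the measure $X_t^{n_t-1}dX_t/(n_t-1)!$ on their sum, and the ratios $x_v/X_t$ are uniform on a simplex. Some ratio exceeds $\ln^2n/n$ with probability at most $n(1-\ln^2n/n)^{n_t-1}=o(1)$.

Whenever $\sum_{c\ni t}N_c=n_t$ for all $t$, there are $\prod_tn_t!/\prod_cN_c!$ marriages with $N_c$ families of each profile $c$. Summing over these $N$ gives
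\[
\E Z(B)=(1+o(1))\prod_tn_t\int\sum_N\prod_c\frac{(w_cX_c)^{N_c}e^{-w_cX_c}}{N_c!}\ \prod_td\ln X_t ,
\]
where the integral is over balanced $X$ with position in $B$. The sum is the probability that $\sum_cN_c\one_c$ agrees with $(n_t)$ on $T'$, for independent Poisson variables $N_c$ with means $w_cX_c$. Change variables to $z=d(X)|_{T'}$ and $s$. The Jacobian is $\det H'(X)=(1+o(1))\det H'(X^*(s))$. By Lemmas \ref{lem:scale} and \ref{lem:llt}, the integral over $z$ is $1+o(1)$ for each $s$.
\end{proof}

\subsection{The Overlap Equation}

For two positions $s,s'$, let $\theta_g=X^*_t(s)/X^*_t(s')$, where $t\in T_g$. These numbers depend only on $s-s'$, and their product is $1$. Put
\[
\Gamma=\prod_g(1+\theta_g)\ge2^k,\qquad f(y)=\frac{(1+y)^k}{\Gamma}.
\]
The function $f(y)-y$ is strictly convex, positive at $0$, and nonpositive at $1$. It is negative at $1/(k-1)$, since $f(1/(k-1))\le(3/4)^k<1/(k-1)$. Hence it has exactly one zero $\beta=\beta(s-s')$ in $[0,1)$, and it is negative on $(\beta,1)$. Also $\beta$ decreases as $\Gamma$ grows, and $\beta\le f(1)=2^k/\Gamma$. Therefore
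\begin{equation}\label{eq:beta}
\beta(s-s')\le\beta(0)<\frac1{k-1},\qquad \beta(s-s')\to0\ \text{ as }\|s-s'\|\to\infty .
\end{equation}
The number $\beta$ will be the fraction of families shared by a typical pair of stable marriages at these positions. For $k=3$, we have $\beta(0)=\sqrt5-2$.

We also need the inequalities
\begin{equation}\label{eq:theta}
\beta<\theta_g<1/\beta\qquad\text{for all }g.
\end{equation}
The first is clear if $\theta_g\ge1$. If $\theta_g<1$, then convexity of $\ln(1+e^x)$ gives
\[
\theta_g\Gamma\ \ge\ \theta_g(1+\theta_g)\big(1+\theta_g^{-1/(k-1)}\big)^{k-1}=(1+\theta_g)\big(1+\theta_g^{1/(k-1)}\big)^{k-1}>(1+\theta_g)^k .
\]
So $f(\theta_g)<\theta_g$, and $\theta_g>\beta$. The second inequality follows because inverting all the $\theta_g$ preserves $\Gamma$.

\begin{lem}\label{lem:overlap}
Let $X,X'$ be balanced, with positions satisfying $\|s-s'\|_\infty\le L$. Suppose that for all $t$ we have $0\le m_t\le\min(X_t,X'_t)$ and
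\begin{equation}\label{eq:overlap}
m_t\big(\partial_t\Lambda(X)+\partial_t\Lambda(X')\big)-d_t(m)=n_t+O(\omega).
\end{equation}
Then one of the following holds.
\begin{description}
\item[Far case.] $m_t=(1+o(1))\dfrac{1+\beta}{1+\theta_g}X_t$ for all $g$ and all $t\in T_g$.
\item[Near case.] $m_t=(1+o(1))X_t=(1+o(1))X'_t$ for all $t$.
\end{description}
\end{lem}

\begin{proof}
Put $\rho_t=m_t/X_t$, $\rho'_t=m_t/X'_t$ and $\beta_t=d_t(m)/d_t(X)$. All three lie in $[0,1]$, and $\rho_t'=\theta_g\rho_t+o(1)$ for $t\in T_g$. Equation \eqref{eq:overlap} says that $\rho_t+\rho_t'=1+\beta_t+o(1)$. Thus
\[
\rho_t=\frac{1+\beta_t}{1+\theta_g}+o(1),\qquad \rho_c=\frac1\Gamma\prod_{t\in c}(1+\beta_t)+o(1).
\]
By definition, $\beta_t$ is a weighted average of the $\rho_c$ with $c\ni t$, and all its weights are $\Theta(1)$. So the smallest and largest of the $\beta_t$ satisfy
\[
\beta_{\min}\ge f(\beta_{\min})-o(1),\qquad\beta_{\max}\le f(\beta_{\max})+o(1).
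\]
Since $\Gamma$ stays in a compact set, $\beta_{\min}\ge\beta-o(1)$, and either $\beta_{\max}\le\beta+o(1)$ or $\beta_{\max}=1-o(1)$. The first alternative gives the far case.

Suppose instead that $\beta_t=1-o(1)$. Then $\rho_c$ and $\rho'_c=\rho_c+o(1)$ are $1-o(1)$ for every $c\ni t$. So $\rho_{t'}$, $\rho'_{t'}$ and $\beta_{t'}$ are $1-o(1)$ for every type $t'$ of another gender. Repeating this argument from one such $t'$ gives the near case.
\end{proof}

\subsection{The Second Moment}

\begin{lem}\label{lem:second}
For admissible $B$,
\[
\E Z(B)^2\le(1+o(1))\,\kappa^2\int_B\int_B\big(1-(k-1)\beta(s-s')\big)^{-|T|}\,ds\,ds'.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a Poisson formula.} Consider an ordered pair $(M,M')$ of marriages counted by $Z(B)$, possibly equal, with costs $x$ and $x'$. Let $\underline x_v=\min(x_v,x_v')$, and let $m_t$ be the sum of $\underline x_v$ over type $t$. Write $X=m+p$ and $X'=m+q$.

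Say that $v$ is \emph{sad in $M$} if $x_v>x'_v$, and \emph{sad in $M'$} if $x_v'>x_v$. Almost surely, every player outside the shared families is sad in exactly one of the two. Every family of $M\setminus M'$ has a member who is sad in $M$, since otherwise it blocks $M'$. The same holds with the roles exchanged.

We assign a \emph{kind} $i$ to each family of $M\cup M'$, and attach to each kind a mean $\nu_i$ and a vector $v_i\in\Z^T\times\Z^{T'}\times\Z^{T'}$. In the table, $c$ is the family's profile, and $S\subseteq c$ is the nonempty set of types of the members who are sad in the marriage containing it.
\[
\begin{array}{l|l|l|l}
\text{family in}&\text{kind }i&\nu_i&v_i\\\hline
M\cap M'&(c,0)&w_cm_c&(\one_c,\one_c,\one_c)\\[2pt]
M\setminus M'&(c,1,S)&w_c\prod_{t\in S}p_t\prod_{t\in c\setminus S}m_t&(\one_{c\setminus S},\one_c,0)\\[2pt]
M'\setminus M&(c,2,S)&w_c\prod_{t\in S}q_t\prod_{t\in c\setminus S}m_t&(\one_{c\setminus S},0,\one_c)
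\end{array}
\]
Let $N_i$ be the number of families of kind $i$, and write $w_i=w_c$. The vector $N$ determines $j=|M\setminus M'|$. It also determines the numbers $a_t$ and $b_t$ of players of type $t$ who are sad in $M$ and in $M'$, and $\sum_{t\in T_g}(a_t+b_t)=j$ for every $g$. Each player has one family in $M$, one in $M'$, and one in $M\cup M'$ at cost $\underline x_v$. Hence $Y=\sum_iN_iv_i$ equals the vector $\mathbf n$ whose coordinate $t$ is $n_t$ in each of the three blocks.

Given $N$, first split each type into shared players and the two sad classes, and then form the families. The number of ways to do this is
\[
\prod_tn_t!\,a_t!\,b_t!\Big/\prod_iN_i!.
\]
The costs of the families in $M\cup M'$ have joint density $\prod_iw_i^{N_i}$. Any other family $e$ blocks at least one of $M,M'$ with probability $w_e(x_e+x_e'-\underline x_e)$. By \eqref{eq:small}, the probability that none does is at most $(1+o(1))e^{-Q}$, where
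\[
Q=\Lambda(X)+\Lambda(X')-\Lambda(m)=\sum_i\nu_i .
\]
Use as variables the minima $\underline x_v$ and the excess costs of the sad players. Then $m_t$, $p_t$ and $q_t$ are sums of $n_t$, $a_t$ and $b_t$ of these variables. Let $\mu_a$ be the measure on $[0,\infty)$ with $\mu_a([0,r])=r^a$; in particular, $\mu_0$ is the unit mass at $0$. Lebesgue measure on $a$ variables induces $\mu_a/a!$ on their sum. Dropping the bounds on individual costs, we get
\begin{equation}\label{eq:master}
\E Z(B)^2\le(1+o(1))\sum_{N:\,Y=\mathbf n}\int e^{-Q}\prod_i\frac{w_i^{N_i}}{N_i!}\prod_t\mu_{n_t}(dm_t)\,\mu_{a_t}(dp_t)\,\mu_{b_t}(dq_t).
\end{equation}
The integral is over those $(m,p,q)$ for which $X$ and $X'$ are balanced with positions in $B$. The key identity is
\begin{equation}\label{eq:poisson}
e^{-Q}\prod_i\frac{w_i^{N_i}}{N_i!}\prod_tm_t^{n_t}p_t^{a_t}q_t^{b_t}=\prod_i\frac{\nu_i^{N_i}e^{-\nu_i}}{N_i!}.
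\end{equation}
The right side is the law of independent Poisson variables with means $\nu_i$. Under this law, the first block of $\E Y$ is the left side of \eqref{eq:overlap}, and the other two blocks are $d(X)|_{T'}$ and $d(X')|_{T'}$.

A common rescaling of $m,p,q$ preserves $Q$, and multiplies the measure in \eqref{eq:master} by $\prod_g\theta_g^{n+j}=1$. So in estimating \eqref{eq:master}, we may assume that $B$ contains the central position. Then all $X_t$ and $X_t'$ are $\Theta(n^{1/k})$.

\medskip
\emph{Step 2: atypical terms.} Call $(N,m,p,q)$ \emph{typical} if $|N_i-\nu_i|\le\omega$ for all $i$. Cover the range of $(m,p,q)$ by polynomially many cells of side $1/n$. On each cell, $Q$ and the $\nu_i$ vary by $o(1)$. The measure of a cell is at most the value of $\prod_tm_t^{n_t}p_t^{a_t}q_t^{b_t}$ at its upper corner. So for a given $N$, the integral over the cell is at most twice the probability \eqref{eq:poisson} at that corner. If the cell contains an atypical point, this probability is $e^{-\Omega(\ln^2n)}$ by the Chernoff bound, as all $\nu_i=O(n)$. There are polynomially many $N$, so the atypical terms contribute $o(1)$ in total.

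For a typical term, $\E Y=\mathbf n+O(\omega)$. Thus \eqref{eq:overlap} holds, and Lemma \ref{lem:overlap} leaves two cases.

\medskip
\emph{Step 3: the near case.} Here $j=\Lambda(X)-\Lambda(m)+O(\omega)=o(n)$. We use
\[
Q\ge\Lambda(m)+\sum_t(p_t+q_t)\,\partial_t\Lambda(m)\qquad\text{and}\qquad\int e^{-\lambda r}\mu_a(dr)=\frac{a!}{\lambda^a}
\]
to integrate out $p$ and $q$. The term for $N$ is then at most
\[
\prod_tn_t\prod_{i\text{ unshared}}\frac{w_i^{N_i}}{N_i!}\int\bigg[\prod_c\frac{(w_cm_c)^{N_{(c,0)}}e^{-w_cm_c}}{N_{(c,0)}!}\bigg]\prod_ta_t!\,b_t!\Big(\frac{m_t}{\partial_t\Lambda(m)}\Big)^{a_t+b_t}\prod_td\ln m_t .
\]
We have $m_t/\partial_t\Lambda(m)=O(n^{2/k-1})$ and $\prod_ta_t!\,b_t!\le j!^k$. So the product following the bracket is at most $j!^k(Cn^{2-k})^j$. Here and below, $C$ denotes a constant.

Fix the counts of the unshared kinds, and put $h_t=n_t-a_t-b_t$. The shared counts satisfy $\sum_cN_{(c,0)}\one_c=h$, so the bracket sums to $O(n^{-|T'|/2})$ by Lemma \ref{lem:llt}. In a typical term $d(m)=h+O(\omega)$, and the position of $m$ is within $o(1)$ of $B$. By Lemma \ref{lem:scale}, this confines $\ln m$ to a set of volume $O((\omega/n)^{|T'|})$. Finally, for a given $j$, the multinomial theorem shows that $\prod_{i\text{ unshared}}w_i^{N_i}/N_i!$ sums to at most $C^j/j!^2$. The near case therefore contributes at most
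\[
O\big(n^{k-1}\ln^{|T|}n\big)\sum_{0\le j\le o(n)}\big(C(j/n)^{k-2}\big)^j=O\big(n^{k-1}\ln^{|T|}n\big)=o(\kappa^2).
\]

\medskip
\emph{Step 4: the far case.} By Lemma \ref{lem:overlap} and \eqref{eq:theta}, all $m_t,p_t,q_t$ are $\Theta(n^{1/k})$, and $(s,s')$ determines them up to factors $1+o(1)$. Hence all $\nu_i$ are $\Theta(n)$, and are determined in the same sense. In a typical term,
\[
a_t=p_t\,\partial_t\Lambda(X)+O(\omega)=(1+o(1))\,n_tp_t/X_t .
\]
So for fixed $m$ we have $\mu_{a_t}(dp_t)=(1+o(1))\,n_tp_t^{a_t}\,d\ln X_t$, and similarly for $q_t$. By \eqref{eq:poisson}, the far case contributes at most
\begin{equation}\label{eq:far}
(1+o(1))\prod_tn_t^3\int\P(Y=\mathbf n)\prod_td\ln m_t\;d\ln X_t\;d\ln X'_t ,
\end{equation}
where the integral is over points in the far case with $\E Y=\mathbf n+O(\omega)$.

Change variables to $(\E Y,s,s')$. Since $m_c=(\beta+o(1))X_c$, the derivative of the first block of $\E Y$ with respect to $\ln m$ has entries
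\[
(1+\beta)n_t\delta_{tt'}-\beta H^*_{tt'}+o(n)=n_t\,(I-\beta A)_{tt'}+o(n),\qquad A_{tt'}=H^*_{tt'}/n_t-\delta_{tt'} .
\]
The matrix $A$ is nonnegative and has row sums $k-1$. By \eqref{eq:beta}, $I-\beta A$ has a bounded inverse, and
\[
|\det(I-\beta A)|\ge(1-(k-1)\beta)^{|T|}.
\]
For fixed $X$ and $X'$, the vector $\ln m$ ranges within a box of side $o(1)$, on which the derivative is nearly constant. Together with Lemma \ref{lem:scale}, this shows that the change of variables is injective. Its derivative is block triangular, with determinant of absolute value
\[
(1+o(1))\,\big(\det H'(X^*(s))\big)^2\,|\det(I-\beta A)|\prod_tn_t .
\]
The vectors $v_i$ generate the full integer lattice. Indeed, the kinds with $S=c$ generate the last two blocks, and those with $S=c\setminus\{t\}$ then give the unit vectors of the first block. By Lemma \ref{lem:llt}, the integral of $\P(Y=\mathbf n)$ over $\E Y$ is at most $1+o(1)$ for each $(s,s')$. Substituting in \eqref{eq:far} gives the claimed bound.
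\end{proof}

\subsection{Averaging over Positions}

\begin{proof}[Proof of Theorem \ref{thm:typed}]
By \eqref{eq:beta} and $|T|\le k/\alpha$, the integrand in Lemma \ref{lem:second} is bounded, and it tends to $1$ as $\|s-s'\|\to\infty$. With Lemma \ref{lem:first}, this gives numbers $\eta_L$, tending to $0$ as $L\to\infty$, such that
\begin{equation}\label{eq:var}
\E\,|Z(B)-\E Z(B)|\le\sqrt{\operatorname{Var}Z(B)}\le(\eta_L+o(1))\,\E Z(B)
\end{equation}
for every admissible cube of side $L$.

By Lemma \ref{lem:scale}, $\ln X_t^*(s)=s_g+O(1)$ for $t\in T_g$ with $g\ge2$, and $\ln X_t^*(s)=\ln n-\sum_gs_g+O(1)$ for $t\in T_1$. So every cube inside the simplex
\[
\Big\{s:\ s_g\le\ln n-4\ln\ln n\text{ for all }g,\quad\sum_gs_g\ge4\ln\ln n\Big\}
\]
is admissible. This simplex has volume $(1+o(1))\gamma_k\ln^{k-1}n$. Fill all but an $o(1)$ fraction of it with disjoint cubes of side $L$, and let $Z'\le Z$ be the sum of their counts. Then
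\[
\E Z'=(1+o(1))\gamma_k\kappa\ln^{k-1}n,\qquad\E|Z'-\E Z'|\le(\eta_L+o(1))\E Z'.
\]
By Markov's inequality, the bound in the theorem fails with probability at most $\eta_L/\e+o(1)$. Since $L$ is arbitrary, this probability tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Put $\bar Z=Z/(\gamma_k(n\ln n)^{k-1})$. Theorem \ref{thm:typed} gives $\E(1-\bar Z)_+\to0$, so it suffices to show that $\E\bar Z\le1+o(1)$.

The costs are now uniform on $[0,1]$. Fix one of the $n!^{k-1}$ marriages $M$. Let $X_g\le n$ be the total cost of gender $g$, and write $x_v=X_gy_v$ for $v\in V_g$. Put $P=\prod_gX_g$ and $D=\sum_{e\in M}\prod_{v\in e}y_v$. Given $x$, the marriage is stable with probability $\prod_{e\notin M}(1-x_e)\le e^{-(1-D)P}$. Hence
\[
\E Z\le\frac{n!^{k-1}}{(n-1)!^k}\,\E_y\int_0^\infty P^ne^{-(1-D)P}\,\frac{(k\ln n-\ln P)_+^{k-1}}{(k-1)!}\,d\ln P .
\]
Here $y$ consists of $k$ independent uniform points of a simplex, and the last fraction is the volume of the positions compatible with $P$. Substituting $G=(1-D)P\le P$ gives
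\[
\E Z\le n^{k-1}\;\E(1-D)^{-n}\;\frac{\E(k\ln n-\ln G)_+^{k-1}}{(k-1)!},
\]
where $G$ has the Gamma distribution with shape $n$. The moments of $\ln(G/n)$ are bounded, so the last factor is $(1+o(1))\gamma_k\ln^{k-1}n$.

Let $J_r=\binom{n+r-1}r$. For a uniform point of the simplex and $r_1+\dots+r_n=r$, we have $\E\prod_iy_i^{r_i}=\prod_ir_i!/(r!J_r)$. There are $J_r$ such exponent vectors, so the multinomial theorem gives $\E D^r\le J_r^{1-k}$. Therefore
\[
\E(1-D)^{-n}=\sum_{r\ge0}J_r\,\E D^r\le\sum_{r\ge0}\frac1{J_r}=\frac{n-1}{n-2}.\qedhere
\]
\end{proof}

\section{Stable Submarriages for Arbitrary Utilities}

\begin{thm}\label{thm:mss}
Fix $k\ge3$ and $\sigma,\delta>0$. For all sufficiently large $n$ and all utilities in $[0,1]$, the $\sigma$-perturbed preferences satisfy
\[
\P\big(\MSS<(1-\delta)n\big)\le2e^{-\delta^2n/32}.
\]
\end{thm}

Suppose the genders are partitioned into types. A \dft{box} in a profile $c$ is a set of families $S_1\times\dots\times S_k$, where $S_g$ is a subset of the $g$th type of $c$. For an array $\Delta$ indexed by families, let
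\[
\|\Delta\|=\sum_c\ \max_{S\text{ a box in }c}\Big|\sum_{e\in S}\Delta_e\Big| .
\]
The next two lemmas are proved in Appendix \ref{app:relabel}. The first is a version of the weak hypergraph regularity lemma \cite{Chung}.

\begin{lem}\label{lem:reg}
For every $\eta>0$ there is $\alpha=\alpha(\eta,k,W)>0$ with the following property. For every array $w$ of weights in $[1,W]$, there are types of size at least $\alpha n$, and weights $\tilde w$ in $[1,W]$ depending only on profiles, such that $\|w-\tilde w\|\le\eta n^k$.
\end{lem}

\begin{lem}\label{lem:perm}
For all $K,\e>0$ there is $\eta=\eta(K,\e,k)>0$ such that the following holds for large $n$ and every partition into types. Let $\Delta$ and $\chi$ be arrays with entries in $[-1,1]$, and suppose $\|\Delta\|\le\eta n^k$. If $\phi$ is a uniformly random type-preserving permutation of the players, then
\[
\P\Big(\sum_e\chi_e\Delta_{\phi(e)}>\e n^k\Big)\le e^{-Kn}.
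\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:mss}]
Set
\[
R=2ke^k/\delta,\qquad \ell=Rn^{1/k-1},\qquad K=2W^2R^k,\qquad\e=\delta^2/(16K).
\]
Take $\eta$ from Lemma \ref{lem:perm}, and apply Lemma \ref{lem:reg} to the weights $w$ of the given utilities.

Call a family \dft{cheap} if all its $k$ costs are at most $\ell$. Families are cheap independently, with probabilities $w_e\ell^k$, and the cost vector of a cheap family is uniform on $[0,\ell]^k$. Let $\P_w$ be the law of the set of cheap families together with their costs. Only a cheap family can block a submarriage of cheap families. So these data determine the largest size $F$ of a stable submarriage of cheap families. Let $\mathcal B$ be the event $F<(1-\delta)n$. It suffices to bound $\P_w(\mathcal B)$.

We first treat the typed weights $\tilde w$. Let $B$ be the unit cube centered at the central position. By Lemmas \ref{lem:first} and \ref{lem:second},
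\[
\P(Z(B)>0)\ge(\E Z(B))^2/\E Z(B)^2=\Omega(1).
\]
A marriage counted by $Z(B)$ has total cost at most $ke^kn^{1/k}$, so at most $\delta n/2$ of its players have cost above $\ell$. Removing their families shows that $\P_{\tilde w}(F\ge(1-\delta/2)n)=\Omega(1)$.

We boost this probability by concentration, as in \cite{Frieze}. Group the families by their member in $V_1$, which gives $n$ independent groups. Changing the group of one player changes $F$ by at most $1$, because we may discard that player's family. McDiarmid's inequality \cite{McD} then bounds each of $\P(F\ge\E F+r)$ and $\P(F\le\E F-r)$ by $e^{-2r^2/n}$. It follows that $\E F\ge(1-\delta/2)n-O(\sqrt n)$, and so for large $n$,
\begin{equation}\label{eq:bad}
\P_{\tilde w}(\mathcal B)\le e^{-\delta^2n/8}.
\end{equation}

We transfer this bound by computing the second moment of a likelihood ratio, a standard device in hypothesis testing. Let $\bar\P$ be the average of $\P_{w\circ\phi}$ over all type-preserving permutations $\phi$. Relabeling the players does not change $F$, so $\bar\P(\mathcal B)=\P_w(\mathcal B)$. By Cauchy--Schwarz,
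\begin{equation}\label{eq:cs}
\P_w(\mathcal B)^2\le\P_{\tilde w}(\mathcal B)\cdot\E_{\tilde w}\Big(\frac{d\bar\P}{d\P_{\tilde w}}\Big)^2 .
\end{equation}
Let $\Delta=(w-\tilde w)/W$, and let $\phi,\phi'$ be independent uniform type-preserving permutations. Since families are independent and $\tilde w\circ\phi=\tilde w$, the last expectation equals
\[
\E_{\phi,\phi'}\prod_e\Big(1+\frac{W^2\ell^k\Delta_{\phi(e)}\Delta_{\phi'(e)}}{\tilde w_e(1-\tilde w_e\ell^k)}\Big)\le\E_{\phi,\phi'}\exp\Big(Kn^{1-k}\sum_e\chi_e\Delta_{\phi(e)}\Big),
\]
where $\chi_e=\Delta_{\phi'(e)}/(2\tilde w_e(1-\tilde w_e\ell^k))\in[-1,1]$. The exponent never exceeds $Kn$. For each fixed $\phi'$, Lemma \ref{lem:perm} shows that it exceeds $K\e n$ with probability at most $e^{-Kn}$. So the expectation is at most $e^{K\e n}+1\le2e^{\delta^2n/16}$. With \eqref{eq:bad} and \eqref{eq:cs}, this proves the theorem.
\end{proof}

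\section{Concluding Remarks and Open Questions}

For arbitrary perturbed utilities we marry all but $o(n)$ players stably, but for a complete stable marriage we need typed totals. The comparison in Section 4 loses a factor $e^{\e n}$, which the polynomial number of solutions in Theorem \ref{thm:typed} cannot absorb.

\begin{open}
Does a stable marriage exist with high probability for all utilities in $[0,1]$ and every fixed $\sigma>0$?
\end{open}

The marriages we find give players families far out in the tail of the noise. There, the adversary can change probabilities only by bounded factors. This is no longer so if the noise is bounded or Gaussian.

\begin{open}
Does Theorem \ref{thm:mss} hold when the noise is uniform on $[0,\sigma]$?
\end{open}

Our proofs give no efficient algorithm. They also suggest that local search will struggle. For three genders, the second moment is dominated by pairs of stable marriages that share at most a $\sqrt5-2+o(1)$ fraction of their families.

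\begin{open}
Can a stable marriage of a uniformly random 3GSM instance be found in polynomial time, with high probability?
\end{open}

\appendix

\section{The Local Limit Estimate}\label{app:llt}

\begin{proof}[Proof of Lemma \ref{lem:llt}]
The covariance matrix $\Sigma=\sum_i\nu_iv_iv_i^\top$ has eigenvalues $\Theta(n)$. At $\zeta\in[-\pi,\pi]^D$, the characteristic function of $Y-\E Y$ has modulus
\[
\exp\Big(-\sum_i\nu_i\big(1-\cos(\zeta\cdot v_i)\big)\Big).
\]
Since the $v_i$ generate $\Z^D$, this is $e^{-\Omega(n|\zeta|^2)}$. For $|\zeta|\le n^{-2/5}$, Taylor expansion shows that the characteristic function equals $e^{-\zeta^\top\Sigma\zeta/2}(1+O(n|\zeta|^3))$. Fourier inversion gives
\[
\P(Y=y)=\varphi_\Sigma(y-\E Y)+O(n^{-(D+1)/2}),
\]
where $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. This proves the first part.

For the second part, the error term integrates to $O(n^{-1/2}\ln^Dn)$. Let $\Sigma^*$ be the covariance for $\nu^*$. For some $\eta=o(1)$, we have $(1-\eta)\Sigma^*\preceq\Sigma\preceq(1+\eta)\Sigma^*$ throughout $\mathcal D$. So $\varphi_\Sigma$ lies between $(1-o(1))\varphi_{(1-\eta)\Sigma^*}$ and $(1+o(1))\varphi_{(1+\eta)\Sigma^*}$. Both of these Gaussians have mass $1-o(1)$ in the cube of radius $\omega$.
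\end{proof}

\section{Regularity and Random Relabeling}\label{app:relabel}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Let $\eta'=\min(\eta,1)/(1+kW)$. Start with one type per gender, and let $\tilde w$ be the average of $w$ on each profile. While $\|w-\tilde w\|>\eta'n^k$, choose a maximizing box in each profile, and refine the types by the sides of all these boxes. The new average $\tilde w'$ has the same sum as $w$ on each chosen box, so $\sum_e|\tilde w'_e-\tilde w_e|>\eta'n^k$. Hence
\[
\sum_e(\tilde w'_e)^2-\sum_e\tilde w_e^2=\sum_e(\tilde w_e'-\tilde w_e)^2>\eta'^2n^k .
\]
The process therefore stops within $W^2/\eta'^2$ rounds, with at most $r=r(\eta,k,W)$ types per gender.

Put $\alpha=\eta'/r$. Merge each type with fewer than $\alpha n$ players into the largest type of its gender, keeping the values of $\tilde w$ for that largest type. This affects at most $k\eta'n^k$ families, so it raises $\|w-\tilde w\|$ by at most $kW\eta'n^k$.
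\end{proof}

The last proof uses the known fact that conditioning on random coordinates makes a few further coordinates nearly independent; see \cite{RT}.

\begin{proof}[Proof of Lemma \ref{lem:perm}]
Suppose the event has probability greater than $e^{-Kn}$, and let $\psi$ be $\phi$ conditioned on it. As a reference law, take the random map that sends each player independently to a uniform player of the same type. The relative entropy of $\psi$ with respect to this law is at most
\[
Kn+\sum_t\ln(n_t^{n_t}/n_t!)\le K'n,\qquad K'=K+k.
\]
Let $e_1,\dots,e_n$ be a uniformly random ordered marriage, independent of $\psi$. Put $Y_i=\psi(e_i)$, with coordinates $Y_{i,g}$. Condition on the ordered marriage and on $Y_1,\dots,Y_{i-1}$. Let $a_i$ be the expected relative entropy of $Y_i$ with respect to the uniform law on its profile. Let $b_i$ be the sum over $g$ of the expected relative entropies of $Y_{i,g}$ with respect to the uniform law on its type.

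By the chain rule, $\sum_ia_i\le K'n$. The difference $a_i-b_i\ge0$ is the expected relative entropy of the conditional law of $Y_i$ with respect to the product of its marginals.

We claim that $a_i\le b_{i+1}$. By the chain rule, $a_i$ is the sum over $g$ of the expected relative entropies of $Y_{i,g}$, given also $Y_{i,1},\dots,Y_{i,g-1}$. By symmetry of the ordered marriage, we may replace $Y_{i,g}$ by $Y_{i+1,g}$ in the $g$th term. Conditioning on the rest of $Y_i$ can then only increase that term, which proves the claim.

Thus $0\le b_1\le a_1\le b_2\le\cdots$, and so $a_{\lfloor n/2\rfloor}\le2K'$. It follows that some $i\le n/2$ has $b_i\le2K'$ and $a_i-b_i=O(1/n)$. Since $e_i$ is a uniform family independent of $\psi$, we have $\E[\chi_{e_i}\Delta_{Y_i}]>\e$.

We now bound this expectation from above. By Pinsker's inequality, replacing the conditional law of $Y_i$ by the product of its marginals changes it by $O(n^{-1/2})$. Let $f_g$ be the density of the $g$th marginal with respect to the uniform law on its type, and let $D>1$. Since $f\ln f\ge-1$, replacing each $f_g$ by $f_g\one[f_g\le D]$ removes expected mass at most $(2K'+k)/\ln D$.

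A multilinear function on a cube attains its extreme values at vertices. So if $e_i$ has profile $c$, the remaining integral is at most $D^k\max_S|\sum_{e\in S}\Delta_e|\big/\prod_{t\in c}n_t$ in absolute value, where $S$ ranges over the boxes in $c$. The profile $c$ occurs with probability $\prod_{t\in c}n_t/n^k$. Therefore
\[
\e<O(n^{-1/2})+\frac{2K'+k}{\ln D}+D^k\eta .
\]
Choosing $D$ large and then $\eta$ small gives a contradiction for large $n$.
\end{proof}

\end{document}
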